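# Absolute Continuity of Shadow Prices for Strongly Concave–Convex Hamiltonians, and Its Failure in Dimension Four

Claude

*Autonomous unpublished manuscript*

Discounted convex problems of Lagrange in $R^n$ are considered under Rockafellar's curvature assumption: near the stationary point the Hamiltonian is $\alpha$-concave and $\beta$-convex, and the discount rate satisfies $\rho^2<4\alpha\beta$. The stable manifold is then known to be, locally, the graph of a homeomorphism between states and prices. It is shown that for $n\le3$ this homeomorphism has locally integrable weak derivatives and preserves null sets in both directions, and that for every $n\ge4$ all of these properties can fail. On a punctured neighborhood of the stationary point, the best Sobolev exponent that can be guaranteed is exactly $3/2$ for $n=2$ and exactly $1$ for $n=3$. The Hamiltonians in the examples have gradients that are locally Hölder continuous of every order below one.

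## 1. Introduction

Let $L:R^n\times R^n\to[0,+\infty]$ be a lower semicontinuous convex function with $L(0,0)=0$, and let $\rho>0$. The value function and the Hamiltonian are

$$f_+(a)=\inf\Big\{\int_0^{\infty}L(x(t),\dot x(t))e^{-\rho t}\,dt\ \Big|\ x(0)=a\Big\},\tag{1.1}$$

$$H(x,p)=\sup\{v\cdot p-L(x,v)\mid v\in R^n\},\tag{1.2}$$

the infimum being over absolutely continuous arcs. The assumptions on $L$ give

$$H(x,0)\le H(0,0)=0\le H(0,p),\tag{1.3}$$

so the origin is a stationary point of the system

$$(-\dot p+\rho p,\ \dot x)\in\partial H(x,p).\tag{1.4}$$

Any stationary point of a discounted convex problem can be brought to this form [12, Section 1]. Let $K_+$ be the set of initial points of solutions of (1.4) on $[0,\infty)$ with $e^{-\rho t}x(t)\cdot p(t)\to0$.

A function $h$ is *$\beta$-convex* if $h-\frac12\beta|\cdot|^2$ is convex, and *$\alpha$-concave* if $-h$ is $\alpha$-convex.

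CURVATURE ASSUMPTION. *Near the origin, $H$ is finite, $\alpha$-concave in $x$ and $\beta$-convex in $p$, where $\alpha,\beta>0$ and $\rho^2<4\alpha\beta$.*

We call $H$ *globally curved* if it satisfies (1.3) and this assumption holds on all of $R^n\times R^n$.

Under the curvature assumption, Rockafellar [12, Theorems 1 and 2] proved that near the origin $f_+$ is continuously differentiable, $-\nabla f_+$ is a homeomorphism, and $K_+$ is its graph. The corresponding solutions tend to the origin, and stay close to it if they start close to it. In growth theory (cf. Cass and Shell [3]), this homeomorphism assigns shadow prices to capital stocks.

We ask whether "homeomorphism" can be strengthened to "absolutely continuous homeomorphism." This decides whether price changes can be recovered by integrating the almost everywhere defined Hessian of $f_+$. It also decides whether a distribution of stocks having a density must induce a distribution of prices having a density. The answer depends on $n$.

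THEOREM 1. *Let the curvature assumption hold, and let $n\le3$. There is an open neighborhood $U$ of $0$ such that $f_+\in W^{2,1}_{\rm loc}(U)$, and a Borel set $E\subset U$ is Lebesgue null if and only if $\nabla f_+(E)$ is. If $n=2$, then moreover $f_+\in W^{2,3/2}_{\rm loc}(U\setminus\{0\})$.*

Our main result is that neither the dimension nor the exponents can be improved. Fix any nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with

$$\omega(r)/r\to\infty\quad\text{as } r\to0.\tag{1.5}$$

THEOREM 2. *Let $n\ge2$, and let $\alpha,\beta,\rho>0$ satisfy $\rho^2<4\alpha\beta$. There is a globally curved Hamiltonian, equal to a quadratic form plus a compactly supported $C^1$ function whose gradient has modulus of continuity $\omega$, such that the following holds for every open neighborhood $U$ of $0$.*

(a) *If $n=2$, then $f_+\notin W^{2,q}_{\rm loc}(U\setminus\{0\})$ for every $q>3/2$.*

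(b) *If $n=3$, then $f_+\notin W^{2,q}_{\rm loc}(U\setminus\{0\})$ for every $q>1$.*

(c) *If $n\ge4$, then $f_+\notin W^{2,1}_{\rm loc}(U\setminus\{0\})$. Moreover, $\nabla f_+$ carries some null subset of $U$ onto a set of positive measure, and some subset of $U$ of positive measure onto a null set.*

The earlier regularity results known to us are of two kinds. Benveniste and Scheinkman [1] and Rincón-Zapatero and Santos [10] give conditions for the value function to be differentiable. Santos [13] and Goebel [6] obtain Lipschitz or better behavior of the optimal feedback under stronger assumptions on the data. Condition (1.5) marks the exact boundary here, because a Lipschitz $\nabla H$ makes $\nabla f_+$ bi-Lipschitz (Section 7). We know of no earlier Sobolev estimate under the curvature assumption alone, and of no earlier dependence on the dimension.

The dimension enters as follows. Curvature makes the derivatives of a trajectory with respect to its initial point square integrable in time, and the derivative along the flow is bounded. A volume element therefore has $n-1$ factors that are merely square integrable. A product of two such factors is integrable, but a product of three can concentrate.

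The construction borrows three ideas. Superposing small rapid oscillations goes back to Nash [9]. The use of laminates to produce concentration is due to Faraco [5]; see [2] for their relation to martingales, and [4] for singular convex functions obtained this way in a different problem. Splitting along tangents to a hyperbola is familiar from the Bellman function theory of Muckenhoupt weights [14]. The additional difficulty here is that our martingale takes values in a space of functions of time, subject to a differential inequality.

Theorem 1 is proved in Sections 2 and 3. Sections 4 and 5 show how to realize a martingale by a Hamiltonian. The particular martingale is constructed in Section 6, which ends with the proof of Theorem 2. From [12] we use only results concerning $[0,\infty)$.

## 2. Reduction to the Smooth Case

Write $y=-p$ and $z=(x,y)$. For a globally curved $H$ we use the following facts from [12, Proposition 5 and Theorem 4]. Any two solutions of (1.4) satisfy

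$$\frac d{dt}(x-x')\cdot(y-y')\le-\sigma|z-z'|^2,\qquad\sigma=\frac{4\alpha\beta-\rho^2}{4(\alpha+\beta+\rho)}.\tag{2.1}$$

The function $f_+$ is strictly convex and $C^1$, its gradient is a homeomorphism of $R^n$, and $K_+=\{y=\nabla f_+(x)\}$. Each point of $K_+$ starts a solution that stays in $K_+$ and tends to $0$. Its $x$-component is optimal in (1.1). Its $p$-component is optimal in the dual problem, whose integrand is $M(p,\dot p-\rho p)e^{-\rho t}$ with $M(p,u)=\sup_x\{x\cdot u+H(x,p)\}$. The dual value function is $g_+(b)=f_+^*(-b)$.

By [12, Proposition 6], an $H$ satisfying the curvature assumption agrees near the origin with a globally curved one. Small solutions tending to $0$ are common to both systems, so the two gradients $\nabla f_+$ agree near $0$. It therefore suffices to prove Theorem 1 for globally curved $H$, with $U=R^n$.

PROPOSITION 1. *Let $H$ be globally curved. There are globally curved $C^\infty$ Hamiltonians $H_\nu$, with the same $\alpha,\beta$ and with gradients uniformly bounded on bounded sets, whose value functions $f_\nu$ are $C^\infty$, have positive definite Hessians, and satisfy $\nabla f_\nu\to\nabla f_+$ locally uniformly.*

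*Proof.* Mollification preserves curvature and local Lipschitz bounds. A smooth concave–convex function $\tilde H$ satisfies
$$p\cdot\tilde H_p-x\cdot\tilde H_x\ge\tilde H(0,p)-\tilde H(x,0).$$
On any given sphere about $0$, the right side is positive for sufficiently fine mollifications of $H$. Their saddle points therefore tend to $0$. Translating these points to $0$ and subtracting constants gives globally curved $H_\nu$ converging locally uniformly to $H$.

By curvature, the suprema defining the corresponding $L_\nu$ and $M_\nu$ are attained in bounded sets, uniformly in $\nu$ and locally in the arguments. Hence $L_\nu\to L$ and $M_\nu\to M$ locally uniformly. The optimal arcs for $H$ are bounded and Lipschitz. Follow such an arc up to a large time $T$, join it linearly to $0$ during $[T,T+1]$, and remain at $0$. This shows that $\limsup f_\nu\le f_+$, and likewise $\limsup g_\nu\le g_+$. By conjugacy, the second inequality gives $\liminf f_\nu\ge f_+$. Convergence of the gradients follows from [11, Theorem 25.7].

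By (2.1), solutions of the variational equation for $H_\nu$ satisfy
$$(d/dt)(\delta x\cdot\delta y)\le-\sigma|\delta z|^2.$$
The linearization at $0$ thus has no nonzero periodic solution, so $0$ is hyperbolic. Its stable manifold is $K_+$, and it is an injectively immersed $C^\infty$ manifold. Nonzero tangent vectors decay under the flow, so they satisfy $\delta x\cdot\delta y>0$. The projection of $K_+$ to the $x$-space is therefore a bijective immersion, hence a diffeomorphism, and $\nabla^2f_\nu>0$. ∎

## 3. Estimates in Dimension at Most Three

From now on $d=n-1$, and coordinates are numbered $0,\dots,d$. In this section $n\le3$, and $c,C$ denote positive constants independent of $\nu$.

Fix $x^*\ne0$ and put $y^*=\nabla f_+(x^*)$. Since $x^*\cdot y^*>0$, a linear substitution $(x,y)\to(Sx,S^{-T}y)$ makes $x^*=y^*=re_0$ with $r>0$. It preserves (2.1), with a different $\sigma>0$.

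On the graph of $\nabla f_\nu$ we use Minty's coordinate $m=x+y$ [7]. By monotonicity, $|z-z'|\le|m-m'|$. Taking $z'=0$ in (2.1) gives $\dot x\cdot y+x\cdot\dot y\le-\sigma|z|^2$. Hence, on a small ball $B$ about $2re_0$ and for all large $\nu$,

$$|\dot z|\le C,\qquad\dot m_0\le-c.\tag{3.1}$$

Start trajectories at $m=(2r+\tau,\xi)$, where $\xi$ ranges over a small ball $D\subset R^d$ about $0$, and $\tau$ is small compared with its radius. They stay in $B$ until $m_0=2r-2\tau$. Let $\Omega$ be the set of pairs $(t,\xi)$ with $t>0$ preceding the arrival at $m_0=2r-\tau$, and let $\Omega'$ be its part with $\xi\in\frac12D$. By (3.1), $m(\Omega')$ contains a ball $B'$ about $2re_0$ that is independent of $\nu$. The corresponding points $x$ cover a fixed bounded neighborhood $N$ of $x^*$.

Put
$$P=\nabla^2f_\nu,\qquad X=\frac{\partial x}{\partial(t,\xi)},\qquad Y=PX,\qquad g=X^TY,$$
$$V=\sqrt{\det g},\qquad\Theta=\operatorname{tr}(P+P^{-1}).$$
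The variational form of (2.1), and its trace against $g^{-1}$, give

$$\dot g\le-\sigma(X^TX+Y^TY),\qquad\dot V\le-\tfrac12\sigma\Theta V.\tag{3.2}$$

At $t=0$ we have $g\le(X+Y)^T(X+Y)\le CI$. Therefore

$$\int_\Omega\big(|X|^2+|Y|^2+\Theta V\big)\,dt\,d\xi\le C.\tag{3.3}$$

From any point of $\Omega$, the trajectory remains in $B$ for a further time at least $c$, with $|\dot z|\ge c$. Integrating the $(0,0)$ entry of (3.2) gives
$$\dot x\cdot P\dot x\ge c\ge c'(|\dot x|^2+|P\dot x|^2).$$
Expanding $\dot x$ in eigenvectors, we conclude that

$$P\text{ has an eigenvalue in }[1/C,C]\text{ at every point of }\Omega.\tag{3.4}$$

PROPOSITION 2. *As $R\to\infty$, the measure of $\{m\in B'\mid\Theta>R\}$ tends to $0$, uniformly for large $\nu$.*

*Proof.* We first show that subsets of $\Omega'$ of small measure have $m$-images of uniformly small measure. For $n\le2$, the Jacobian $\det(X+Y)$ is bounded in $L^2$ by (3.1) and (3.3), which suffices.

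For $n=3$, use $s=m_0$ in place of $t$. This distorts measure by a bounded factor. Write $m=(s,h_s(\xi))$. The maps $h_s$ are bounded, orientation-preserving embeddings of $D$ in the plane, and
$$\int\!\!\int|Dh_s|^2\,d\xi\,ds\le C$$
by (3.1) and (3.3). Müller's theorem [8] states that, for planar maps with nonnegative Jacobian and bounded $W^{1,2}(D)$ norm, the integral of $\det Dh\,\log(2+\det Dh)$ over $\frac12D$ is bounded. The Jacobians are thus uniformly integrable on the slices with $\int|Dh_s|^2\le E$. The remaining values of $s$ have measure at most $C/E$, and each slice has an image of bounded area. Since $E$ is arbitrary, the assertion follows.

Let $\lambda_i$ be the eigenvalues of $P$. By (3.4) and $n\le3$,
$$|\det(X+Y)|=V\prod_i(\lambda_i^{1/2}+\lambda_i^{-1/2})\le C\Theta V.$$
Integrating the second inequality in (3.2), we see that the part of $\Omega'$ where $V\le R^{-1/2}$ has an image of measure at most $CR^{-1/2}$. The part where $V>R^{-1/2}$ and $\Theta>R$ has measure at most $CR^{-1/2}$ by (3.3), so its image is uniformly small as well. ∎

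*Proof of Theorem 1.* We have $dm=\det(I+P)\,dx\ge|P|\,dx$. Proposition 2 therefore makes the Hessians $\nabla^2f_\nu$ uniformly integrable on $N$, and $f_+\in W^{2,1}(N)$.

If $n=2$, then (3.4) gives $|P|^{3/2}\le C(1+\Theta\sqrt{\det P})$. Since $\sqrt{\det P}\,dx=V\,dt\,d\xi$, the Hessians are bounded in $L^{3/2}(N)$ by (3.3). Hence $f_+\in W^{2,3/2}(N)$.

The Lipschitz maps $x_\nu(m)$, $y_\nu(m)$ converge uniformly on $B'$ to the maps $x(m)$, $y(m)$ belonging to $f_+$, so their derivatives converge weakly. These derivatives are $(I+P)^{-1}$ and $(I+P^{-1})^{-1}$, both at least $(1+\Theta)^{-1}I$. The least eigenvalue is a concave function of a symmetric matrix. Hence, for measurable $E\subset B'$,
$$\int_E\lambda_{\min}(Dx)\,dm\ \ge\ \frac{|E|-\limsup_\nu|\{m\in B'\mid\Theta>R\}|}{1+R}.$$
If $|E|>0$, the right side is positive for large $R$. Thus $\det Dx>0$ almost everywhere, and likewise $\det Dy>0$. By the area formula, the injective Lipschitz maps $x(m)$ and $y(m)$ preserve null sets in both directions. So does $\nabla f_+=y\circ x^{-1}$.

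Finally, $x^*\ne0$ was arbitrary, and the Hessian measure of a $C^1$ convex function has no atom at $0$. ∎

## 4. Perturbation of the Hamiltonian

Let now $n\ge2$. We shall construct the Hamiltonian and its value function together, using the standard verification argument.

PROPOSITION 3. *Let $H$ be globally curved. Suppose that $H$ and $f\ge0$ are $C^1$, with gradients of at most linear growth, and that $H(x,-\nabla f(x))=-\rho f(x)$ for all $x$. Then $f=f_+$.*

*Proof.* We have $L(x,v)\ge\rho f(x)-\nabla f(x)\cdot v$, with equality for $v=H_p(x,-\nabla f(x))$. The cost over $[0,T]$ of an arc from $a$ is therefore at least $f(a)-e^{-\rho T}f(x(T))$. Equality holds along a solution of $\dot x=H_p(x,-\nabla f(x))$, which exists for all $t\ge0$. Thus $f_+\le f$.

Also $L(x,v)\ge-H(x,0)\ge\frac12\alpha|x|^2$. So every arc of finite cost has $\liminf e^{-\rho T}f(x(T))=0$, and $f_+\ge f$. ∎

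For a smooth function $f$ and a smooth vector field $F$, define

$$H[f,F](x,p)=-\rho f(x)+F(x)\cdot r+\tfrac12(\beta+2)|r|^2,\qquad r=p+\nabla f(x).\tag{4.1}$$

Put $c_0=2(\alpha+\beta)+9$, and let $\mu\ge c_0$; its value is fixed in Section 6. We start from
$$f^0=\tfrac12|x|^2,\qquad F^0=-\mu x,\qquad H^0=H[f^0,F^0].$$
The quadratic form $H^0$ is globally curved.

Let $Q\subset R^d$ be a bounded open box. Let $\varpi$ parametrize a patch of a sphere about $0$ by spherical coordinates, regularly and injectively on $\bar Q$. Put
$$\Phi^0(t,\xi)=e^{-\mu t}\varpi(\xi),\qquad\mathcal T=\Phi^0([0,1]\times\bar Q).$$
The columns $X^0_j$ of $D\Phi^0$ are orthogonal, with lengths proportional to $e^{-\mu t}$. We call the regions $t\le0$ and $t\ge1$ the *ends*.

A *configuration* is a triple $(f,\Phi,H)$ of $C^\infty$ maps with the following properties.

(i) $\Phi=\Phi^0\circ\Psi$, where $\Psi$ is a diffeomorphism of $R\times Q$ that is the identity for $\xi$ outside a compact subset of $Q$. On each end, $\Psi$ fixes $t$ and acts by a diffeomorphism of $Q$ independent of $t$. We put $F=\dot\Phi\circ\Phi^{-1}$, extended to $R^n$ by $F^0$.

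(ii) $f=f^0$ and $H=H^0$ for $x\notin\mathcal T$.

(iii) $H$ is globally curved, and $H=H[f,F]$ near the graph $\{r=0\}$.

A *modification of size $\varepsilon$* replaces a configuration by another, $(f',\Phi',H')$, subject to three requirements. The differences $f'-f$ and $H'-H$ and their gradients are bounded by $\varepsilon$. The gradient of $H'-H$ has modulus of continuity $\varepsilon\omega$. Finally, $H'=H$ where $|r|\ge1$.

As before, write $X=D\Phi$, $Y=D(\nabla f\circ\Phi)$ and $g=X^TY$. Differentiating (4.1) gives
$$-X^TH_{xx}X=\rho g-\dot g-(\beta+2)Y^TY$$
on the graph. Hence $-H_{xx}\ge(\alpha+2)I$ at the points of the graph where

$$\rho g-\dot g\ge(\alpha+2)X^TX+(\beta+2)Y^TY.\tag{4.2}$$

For a function of $t$, let $\|Z\|=\max_{[0,1]}(|Z|+|\dot Z|)$. We use a fast variable $\eta=(\eta_1,\dots,\eta_d)$, with the convention $\partial/\partial\eta_0=0$.

PROPOSITION 4. *For each $M$ there is $\varepsilon(M)>0$ with the following property. Suppose that a configuration satisfies (4.2) and $|X|,|X^{-1}|,|Y|\le M$ on $[0,1]\times A$, where $A\subset Q$ is open. Let $\psi(t,\xi,\eta)\in R^n$ and $\varphi(t,\xi,\eta)\in R$ be smooth, $2\pi$-periodic in each $\eta_i$, and zero for $\xi$ outside a compact set $S\subset A$. Assume that $\varphi$, $\psi_0$ and $\dot\psi$ vanish on the ends, and that $\psi,\varphi,\dot\psi,\dot\varphi$ and their $\eta$-derivatives up to order three are bounded by $\varepsilon(M)$.*

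*Then for small $\ell>0$ there is a modification, of size tending to $0$ with $\ell$, that leaves $X,Y$ unchanged for $\xi\notin S$ and satisfies*

$$X'=XJ+o(1),\qquad Y'=YJ+\partial_\eta\big[(XJ)^{-T}\nabla_\eta\varphi\big]+o(1).\tag{4.3}$$

*Here $J=I+\partial_\eta\psi$, the right sides are evaluated at $\eta=\xi/\ell$, and the errors tend to $0$ in the norm $\|\cdot\|$, uniformly in $\xi$.*

It is essential that $\varepsilon(M)$ does not depend on the higher derivatives of the configuration. Only the choice of $\ell$ does.

*Proof.* Put $\Psi_\ell(t,\xi)=(t,\xi)+\ell\psi(t,\xi,\xi/\ell)$. For small $\varepsilon=\varepsilon(M)$ and $\ell$, we have $|D\Psi_\ell-I|\le\frac12$. Thus $\Psi_\ell$ is a diffeomorphism of the kind required in (i), and it preserves $[0,1]\times S$. Define
$$\Phi'=\Phi\circ\Psi_\ell,\qquad f'=f+\tilde f,\qquad\tilde f(\Phi'(t,\xi))=\ell^2\varphi(t,\xi,\xi/\ell),$$
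with $\tilde f=0$ elsewhere. Both $\tilde f$ and $F'-F$ vanish outside the compact set $\Phi([0,1]\times S)\subset\mathcal T$. By (4.1),
$$H[f',F']-H[f,F]=\mathcal A(x)+\mathcal B(x)\cdot r,$$
where
$$\mathcal A=-\rho\tilde f+F'\cdot\nabla\tilde f+\tfrac12(\beta+2)|\nabla\tilde f|^2,\qquad\mathcal B=F'-F+(\beta+2)\nabla\tilde f.$$

In the coordinates given by $\Phi'$, we have exactly
$$F'\cdot\nabla\tilde f=\ell^2\dot\varphi,\qquad F'-F=\ell\,(X\circ\Psi_\ell)\dot\psi.$$
Consider smooth functions of $(\ell,t,\xi,\eta)$, periodic in $\eta$, evaluated at $\eta=\xi/\ell$. In these coordinates, $\ell\nabla_x$ acts on them as $X'^{-T}(\nabla_\eta+\ell\nabla_{t,\xi})$. It preserves this class, and at $\ell=0$ it reduces to $\mathcal D=(XJ)^{-T}\nabla_\eta$. The functions $\ell^{-1}\nabla\tilde f$, $\ell^{-2}\mathcal A$ and $\ell^{-1}\mathcal B$ belong to the class. Their values at $\ell=0$ are
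$$\mathcal D\varphi,\qquad-\rho\varphi+\dot\varphi+\tfrac12(\beta+2)|\mathcal D\varphi|^2,\qquad X\dot\psi+(\beta+2)\mathcal D\varphi.$$
The first formula yields (4.3), since differentiation in $t$ does not act on the fast variable. As $X$ is independent of $\eta$, the other two yield, for $j=0,1,2$,

$$|D^j\mathcal A|\le(C\varepsilon+o(1))\ell^{2-j},\qquad|D^j\mathcal B|\le(C\varepsilon+o(1))\ell^{1-j}.\tag{4.4}$$

Here $C$ depends only on $M,n,\beta,\rho$.

Take a smooth cutoff $\chi$ equal to $1$ on the unit ball and supported in the ball of radius $2$. Set
$$H'=H+\chi(r/\ell)(\mathcal A+\mathcal B\cdot r).$$
In the variables $(x,r)$, the added term has first derivatives $O(\ell)$ and second derivatives at most $C\varepsilon+o(1)$, by (4.4). The same holds in the variables $(x,p)$, because $|\nabla^2f|\le M^2$ and the third derivatives of $f$ enter multiplied by $O(\ell)$. Fix $\varepsilon$ so that this Hessian has norm at most $1$ for small $\ell$.

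The support of the added term shrinks to a compact part of the graph on which (4.2) holds. For small $\ell$ we therefore have $-H_{xx}\ge(\alpha+1)I$ and $H_{pp}=(\beta+2)I$ on that support, so $H'$ is globally curved. The new graph is $r=-\nabla\tilde f$, which lies in $|r|<\ell$ if $\varepsilon$ is small. Hence $H'=H[f',F']$ near it.

Finally, the gradient of $H'-H$ has modulus of continuity $s\mapsto\min\{s,O(\ell)\}$. By (1.5), this is at most $o(1)\,\omega(s)$, uniformly in $s$. ∎

## 5. Realization of Martingales

A *profile* is a system $s=(u_i,v_i)_{i=1}^d$ of positive $C^\infty$ functions of $t\in R$ such that, on each end, $u_i$ and $v_i$ are equal and constant. We put $u_0=v_0=1$ and $w_i=\log(u_iv_i)$. The profile is *admissible* if

$$\mu-\dot w_i\ge c_0\max\{u_i/v_i,\ v_i/u_i\}\qquad\text{for all }i\text{ and }t.\tag{5.1}$$

A *splitting* of $s$ is a segment
$$s(\theta)=(1-\theta)s(0)+\theta s(1),\qquad0\le\theta\le1,$$
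of admissible profiles along which only one pair $(u_i,v_i)$ varies, with $s=s(\theta_0)$ for some $\theta_0\in(0,1)$. The endpoints receive probabilities $1-\theta_0$ and $\theta_0$. Repeated splitting, starting from the constant profile $\mathbf 1$, generates a *tree*. We write $\Pr(s)$ for the probability of reaching the node $s$.

Given a configuration, put $E_j=X_j/u_j$ and $E^*_j=Y_j/v_j$. We say that $\xi$ has *type* $(s,\gamma,\delta)$ if

$$\|E_j-X_j^0\|<\gamma,\qquad\|E_j^*-X_j^0\|<\gamma,\qquad\|g_{jk}\|<\delta\quad(j\ne k)\tag{5.2}$$

for $0\le j,k\le d$. A set has this type if all its points do.

Let $G_j=E_j\cdot E_j^*$ and $G=\operatorname{diag}(G_j)$. By the properties of $X^0$, we can fix $\bar\gamma>0$, independent of $s$, such that (5.2) with $\gamma\le\bar\gamma$ implies

$$G_j\ge c>0,\qquad\dot G_j\le-\mu G_j,\qquad\tfrac12G\le E^TE,\ E^{*T}E^*\le2G.\tag{5.3}$$

Since $g_{jj}=u_jv_jG_j$, for admissible $s$ we obtain
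$$-\dot g_{jj}-2(\alpha+2)u_j^2G_j-2(\beta+2)v_j^2G_j\ge\max\{u_j^2,v_j^2\}G_j.$$
Thus (4.2) holds if $\delta$ is small. Both the required smallness and the bound $M$ in Proposition 4 depend on $s$ but not on the configuration, and they are uniform along a splitting.

The next proposition removes off-diagonal errors. Note that $\delta$ does not depend on $\delta'$.

PROPOSITION 5. *Let $s$ be admissible, $0<\gamma<\gamma'\le\bar\gamma$, and $\kappa>0$. There is $\delta>0$ with the following property. If an open set $A$ has type $(s,\gamma,\delta)$, then for every $\delta'>0$ an arbitrarily small modification produces an open set $A'\subset A$ of type $(s,\gamma',\delta')$, with $|A'|\ge(1-\kappa)|A|$. It leaves $X,Y$ unchanged outside $A$.*

*Proof.* Gram–Schmidt orthogonalization gives a smooth, strictly upper triangular matrix $T(t,\xi)$ such that $(I+T)^Tg(I+T)$ is diagonal and $\|T\|\le C\delta$. Here $C$ depends on $s$. On each end, $g$ is $e^{-2\mu t}$ times a matrix independent of $t$, and $g_{0j}=0$ for $j\ne0$. There $T$ is independent of $t$, and its row $0$ vanishes.

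Choose a smooth $2\pi$-periodic function $\zeta$ with $\zeta'=1$ on all but a fraction $\kappa/(4d)$ of the period. Choose $\chi\in C_c^\infty(A)$, $0\le\chi\le1$, equal to $1$ on an open set filling all but a fraction $\kappa/4$ of $A$. For small $\delta$, Proposition 4 applies to
$$\varphi=0,\qquad\psi=\chi(\xi)\,T(t,\xi)\,(0,\zeta(\eta_1),\dots,\zeta(\eta_d))^T.$$
For small $\ell$, we have $J=I+T$ on an open set $A'$ of the required measure. On $A'$, (4.3) makes the off-diagonal entries of $g'$ equal to $o(1)$, and it changes $E,E^*$ by at most $C\delta+o(1)$. ∎

PROPOSITION 6. *Let a splitting of $s$ be given, together with $0<\gamma<\gamma'\le\bar\gamma$ and $\kappa,\delta'>0$. There is $\delta>0$ with the following property. If an open set $A$ has type $(s,\gamma,\delta)$, then an arbitrarily small modification produces disjoint open sets $A_0,A_1\subset A$ of types $(s(0),\gamma',\delta')$ and $(s(1),\gamma',\delta')$, with*
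$$|A_0|\ge(1-\kappa)(1-\theta_0)|A|,\qquad|A_1|\ge(1-\kappa)\theta_0|A|.$$
*It leaves $X,Y$ unchanged outside $A$.*

*Proof.* Let the $i$th pair be the one that varies. Take $\varepsilon>0$ small, and a cutoff $\chi\in C_c^\infty(A)$, $0\le\chi\le1$, equal to $1$ on all but a fraction $\varepsilon$ of $A$. Starting from the constant $\theta_0$, define smooth functions $A\to(0,1)$ by
$$\theta_{k+1}=\theta_k+\lambda_k\cos(\xi_i/\ell_k),\qquad\lambda_k=\tau\chi\theta_k(1-\theta_k),$$
where $0<\tau<1$.

We claim that after $k$ modifications each $\xi\in A$ can be given type

$$\big(s(\theta_k(\xi)),\ \gamma+C^k\delta,\ C^k\delta\big),\tag{5.4}$$

as long as $C^k\delta$ is small. The constants $\tau$ and $C$ depend only on the splitting.

For the inductive step, evaluate $u_i,v_i$ at $\theta=\theta_k(\xi)$, and put
$$a=\lambda_k\,\partial_\theta u_i/u_i,\qquad b=\lambda_k\,\partial_\theta v_i/v_i,$$
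$$\psi=a\sin\eta_i\;e_i,\qquad\varphi=g_{ii}(b-a)\big(\tfrac12a\sin^2\eta_i-\cos\eta_i\big).$$
On the ends, $a=b$ is independent of $t$. So Proposition 4 applies when $\tau$ is small. The matrix $J$ is the identity except for $J_{ii}=1+a\cos\eta_i$, and
$$(XJ)^{-T}\nabla_\eta\varphi=(b-a)\sin\eta_i\;g_{ii}X^{-T}e_i.$$
Since $Y=X^{-T}g$, we have $g_{ii}X^{-T}e_i=Y_i+O(C^k\delta)$. By (4.3),
$$X_i'=(1+a\cos\eta_i)X_i+o(1),\qquad Y_i'=(1+b\cos\eta_i)Y_i+O(C^k\delta)+o(1),$$
while the other columns change by $o(1)$. The two scalar factors are exactly those by which $u_i,v_i$ change in passing from $\theta_k$ to $\theta_{k+1}$. This proves (5.4).

Let $\langle\cdot\rangle$ denote the average over $A$. By the Riemann–Lebesgue lemma, as $\ell_k\to0$,
$$\langle\theta_{k+1}\rangle=\langle\theta_k\rangle+o(1),\qquad\langle\theta_{k+1}^2\rangle=\langle\theta_k^2\rangle+\tfrac12\langle\lambda_k^2\rangle+o(1).$$
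Given $m$, we can therefore arrange that $|\langle\theta_k\rangle-\theta_0|<\varepsilon$ for all $k\le m$, and that $\langle\lambda_k^2\rangle\le3/m$ for some $k<m$. Stop at this $k$.

If $m$ is large in terms of $\tau$ and $\varepsilon$, the sets $A_0=\{\theta_k<\varepsilon\}$ and $A_1=\{\theta_k>1-\varepsilon\}$ fill all but a fraction $2\varepsilon$ of $A$. Their relative measures are then $1-\theta_0+O(\varepsilon)$ and $\theta_0+O(\varepsilon)$. On these sets, replacing $s(\theta_k)$ by the nearby endpoint changes $E,E^*$ by $O(\varepsilon)$. It remains to choose $\varepsilon$, then $m$, then $\delta$. ∎

COROLLARY. *The splittings of a tree can be carried out one at a time, starting from $(f^0,\Phi^0,H^0)$, by modifications whose sizes may be prescribed as they are reached. At each stage, the current terminal nodes $s$ have disjoint open sets $A_s\subset Q$ with $|A_s|\ge\frac12\Pr(s)|Q|$. On $[0,1]\times A_s$,*

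$$|\det X|\asymp\prod_iu_i,\qquad|\det Y|\asymp\prod_iv_i,\qquad|\nabla^2f\circ\Phi|\asymp\max_{0\le i\le d}\frac{v_i}{u_i},\tag{5.5}$$

*with constants independent of the node and the stage.*

*Proof.* Choose $0<\gamma_0<\gamma_1<\cdots<\bar\gamma$ and $\kappa_j\in(0,1)$ with $\prod_j(1-\kappa_j)^2\ge\frac12$. For a node $s$ of depth $j$, let $\delta_s$ be given by Proposition 5 for $\gamma_{2j},\gamma_{2j+1},\kappa_j$. We maintain the property that $A_s$ has type $(s,\gamma_{2j},\delta_s)$. It holds at the root with $A_{\mathbf 1}=Q$.

To split $s$, let $\delta'$ be the smaller of the numbers assigned to its two successors. Proposition 6, with $\gamma_{2j+1},\gamma_{2j+2},\kappa_j,\delta'$, requires some tolerance $\delta''$. Reach this tolerance by Proposition 5, and then apply Proposition 6. The estimates (5.5) follow from (5.3) and $\nabla^2f\circ\Phi=YX^{-1}$. ∎

## 6. A Concentrating Martingale

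Let $\bar d=\min\{d,3\}$. Only the pairs $1\le i\le\bar d$ will be changed. A *move* multiplies one pair $(u_i,v_i)$ by
$$(1+\theta h,\ 1+\theta h)\quad\text{(a dilation)}\qquad\text{or}\qquad(1-\theta h,\ 1+\theta h)\quad\text{(a shear)}.$$
Here $h(t)\in[0,1]$ is smooth, and $\theta$ is a random variable of mean zero with two values $\theta_-<0<\theta_+$. The *intermediate states* are those with $\theta\in[\theta_-,\theta_+]$. A move is a splitting if all of them are admissible profiles.

A shear adds $\log(1-\theta^2h^2)$ to $w_i$. Where $h$ returns to zero, this term increases, and the increase must be absorbed by an existing drop in $w_i$. The same shear creates an equal drop where $h$ rises. By working from right to left, we can therefore use a single drop for arbitrarily many trials.

The following observation provides the absorption.

(∗) *Let $w$ be smooth and nonincreasing on $[t_1,t_2]$. Let $\phi$ be smooth and nondecreasing on $[0,1]$, with $\phi(1)-\phi(0)<w(t_1)-w(t_2)$. Then there is a smooth nondecreasing $\zeta$, equal to $0$ near $t_1$ and to $1$ near $t_2$, such that $w+\phi(\zeta)$ is nonincreasing.*

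Indeed, put $\tilde\phi(a)=\phi(a)-\phi(0)+\varepsilon a$, with $\varepsilon>0$ so small that $\tilde\phi(1)<w(t_1)-w(t_2)$. Choose a smooth $\varrho$ with $0\le\varrho'\le1$, equal to $0$ near $0$ and to $\tilde\phi(1)$ near $w(t_1)-w(t_2)$. Then take $\zeta=\tilde\phi^{-1}(\varrho(w(t_1)-w))$.

In the next two propositions, the constants implied by $O(\cdot)$ are independent of $k$.

PROPOSITION 7. *For an integer $k\ge2$, put*
$$N=\lceil\exp(2k^4+30k^3)\rceil,\qquad\lambda=(1-k^{-2})^2/N,\qquad\Lambda=(1+k^{-4})^{k^8}.$$
*There are disjoint closed intervals $I'_1,\dots,I'_N\subset(0,1)$ of length $\lambda$, and a finite random sequence of moves starting from $\mathbf 1$, which ends either in failure or in success at one of these intervals. It has the following properties, for $1\le i\le\bar d$.*

(a) *All states, including intermediate ones, are profiles with $\dot w_i\le k^3$ and $|\log(v_i/u_i)|\le4k^4+O(k^3)$.*

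(b) *After success at $I_j'$, one has on that interval*
$$\dot w_i=-2(k+1)^3/\lambda,\qquad|\log(v_i/u_i)-2k^4|\le2(k+1)^3+5.$$

(c) *Given success at $I'_j$, the mean of $v_1(t)\cdots v_{\bar d}(t)$ is $\Lambda^{\bar d}$ for every $t\in I'_j$.*

(d) *The number $\Xi_k=\Pr(\text{success})\,\lambda\Lambda^{\bar d}$ is positive. If $\bar d\le2$, then $\log\Xi_k=(\bar d-2)k^4+O(k^3)$. If $\bar d=3$, then $\Xi_k=1+O(k^{-2})$.*

*Proof.* Divide $[0,1]$, from right to left, into nondegenerate intervals
$$\Gamma_1,\ I_1,\ \Gamma_2,\ \dots,\ I_N,\ \Gamma_{N+1},\qquad|\Gamma_1|=\tfrac12k^{-2},\quad|I_j|=(1-k^{-2})/N.$$
Let $I'_j$ be concentric with $I_j$. Put $\Delta=2(k+1)^3+k+6$, and choose
$$2\Delta=\Delta_1>\Delta_2>\cdots>\Delta_{N+1}>\Delta.$$

*Creating the drop.* Apply to each pair a dilation with $1+\theta_+=e^{k/5}$ and $1+\theta_-=e^{-\Delta}$, where $h$ rises from $0$ to $1$ within $\Gamma_1$. Apply (∗) to $w=-k^3t$ and $\phi(a)=2\log(1+\theta_+a)$; this is allowed because $2k/5<k/2$. It provides an $h$ for which $\dot w_i\le k^3$ in all intermediate states.

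If $\theta_+$ occurs, the procedure ends in failure. With probability $p_0\ge(1-e^{-k/5})^3$, it occurs for none of the pairs. The following then holds with $j=1$:

(H$_j$) *For $1\le i\le\bar d$, the function $w_i$ is nonincreasing and drops by $\Delta_j$ across $\Gamma_j$, and $u_i=v_i=1$ to the left of $\Gamma_j$.*

*Shears at $I_j$.* By this we mean shears in which $h$ rises from $0$ to $1$ within $\Gamma_{j+1}$, equals $1$ on $I_j$, and returns to $0$ within $\Gamma_j$. With $\bar\theta=\max|\theta_\pm|<1$, call $-\log(1-\bar\theta^2)$ the *cost* of the shear.

Suppose that $w_i$ is nonincreasing and that its drop across $\Gamma_j$ exceeds the cost. Apply (∗) with $\phi(a)=\log(1-\bar\theta^2(1-a)^2)$, and take $h=1-\zeta$ on $\Gamma_j$. There the derivative of $\log(1-\theta^2h^2)$ is nondecreasing in $\theta^2$. Hence $w_i$ remains nonincreasing in all intermediate states. The outcome $\theta$ transfers an amount $-\log(1-\theta^2)$ of the drop from $\Gamma_j$ to $\Gamma_{j+1}$.

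*The trial at $I_j$.* Assume (H$_j$). Apply to each pair in turn $k^8$ shears at $I_j$, with
$$\theta_+=k^{-4},\qquad\theta_-=-(1-e^{-k}),$$
stopping the trial as soon as $\theta_-$ occurs. Each shear costs at most $k$, and each outcome $\theta_+$ transfers at most $2k^{-8}$. So the available drop always suffices, and at most $k+2$ is transferred in each pair.

If $\theta_-$ occurs, apply to each pair one symmetric shear at $I_j$, meaning one with $\theta_-=-\theta_+$. Choose its cost to bring the total transferred to exactly $\Delta_{j+1}$. This is possible because $k+2<\Delta_{j+1}<\Delta_j$. Now (H$_{j+1}$) holds. Pass to $I_{j+1}$, or end in failure if $j=N$.

If $\theta_-$ never occurs in the trial, then $u_i=(1-k^{-4})^{k^8}$ and $v_i=\Lambda$ on $I_j$. Apply to each pair a last symmetric shear, of cost $2(k+1)^3+2<\Delta-2$. On $\Gamma_j$ choose $h$ as before. This time let $h$ rise within $I_j$, in such a way that $\log(1-\bar\theta^2h^2)$ falls linearly from $-1$ to $-1-2(k+1)^3$ on $I_j'$. End with success at $I'_j$.

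*Verification.* We have
$$\Big|k^8\log\frac{1+k^{-4}}{1-k^{-4}}-2k^4\Big|\le1,$$
and any one shear changes $\log(v_i/u_i)$ by at most its cost plus $\log4$. This gives (b). It also gives (a), since each $t$ is affected by the shears of at most two trials. Assertion (c) holds because the signs in the last shears are independent and symmetric.

The probability $p$ of $k^8$ consecutive outcomes $\theta_+$ satisfies
$$p\Lambda=\Big(1-\frac{k^{-4}e^{-k}}{1-e^{-k}+k^{-4}}\Big)^{k^8}=1+O(k^4e^{-k}).$$
Moreover,
$$\Pr(\text{success})=p_0\big(1-(1-p^{\bar d})^N\big),\qquad\Lambda\asymp e^{k^4}.$$
If $\bar d\le2$, then $Np^{\bar d}\to\infty$, so the probability of success is bounded below. If $\bar d=3$, then $Np^3=O(e^{-k^4+30k^3})$, and this probability equals $p_0Np^3(1+O(Np^3))$. In both cases (d) follows. ∎

PROPOSITION 8. *There are $\mu\ge c_0$ and a tree of splittings, arranged in finite rounds $k=2,3,\dots$, with the following property. At the end of round $k$, certain terminal nodes $s$ carry intervals $J_s\subset[0,1]$ on which*

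$$v_i/u_i\ge R_k=\exp\big(\tfrac25k^5+O(k^4)\big)\qquad(1\le i\le\bar d).\tag{6.1}$$

*The sum over these nodes,*
$$\mathcal M_k=\sum_s\Pr(s)\int_{J_s}v_1\cdots v_{\bar d}\,dt,$$
*satisfies*

$$\mathcal M_k=\exp\big(\tfrac15(\bar d-2)k^5+O(k^4)\big)\ \text{ if }\bar d\le2,\qquad\mathcal M_k\asymp1\ \text{ if }\bar d=3.\tag{6.2}$$

*Proof.* Start from $\mathbf 1$ with a short interval $J_2\subset[0,1]$, and put $\mu=16/|J_2|$. In round $k$, transport the procedure of Proposition 7 to the current interval $J_k$ by the increasing affine map, and multiply the current profile by its states. On failure, the branch stops. On success, the image of the successful interval becomes $J_{k+1}$.

We check admissibility. Outside $J_k$, neither side of (5.1) changes. On $J_k$, at the start of the round,
$$\mu-\dot w_i\ge2k^3/|J_k|,$$
by (b) and induction. By (a), $\mu-\dot w_i\ge k^3/|J_k|$ there throughout the round. Also, on $J_k$,
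$$|\log(v_i/u_i)|\le\sum_{j=2}^{k-1}\big(2j^4+2(j+1)^3+5\big)+4k^4+O(k^3),$$
whereas
$$\log(|J_2|/|J_k|)\ge\sum_{j=2}^{k-1}(2j^4+30j^3).$$
The first right side minus the second is $-3k^4+O(k^3)$, hence at most an absolute constant $C'\ge0$. So (5.1) holds in all intermediate states if $|J_2|\le e^{-C'}/c_0$. This choice also gives $\mu\ge c_0$.

Summing the estimates in (b) gives (6.1). The possible intervals $J_k$ form a fixed disjoint family. By (c) and induction, the expectation of $v_1(t)\cdots v_{\bar d}(t)\,1_{J_k}(t)$ at the start of round $k$ is constant on each member of that family, and the round multiplies its integral by $\Xi_k$. Thus $\mathcal M_k=|J_2|\,\Xi_2\cdots\Xi_k$, and (6.2) follows from (d). ∎

*Proof of Theorem 2.* Condition (5.1) is symmetric in $u_i$ and $v_i$. We may therefore interchange the members of any pair throughout the tree. We use three variants:

- I, in which the pairs $2,\dots,\bar d$ are interchanged;
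- II, in which none is interchanged;
- III, in which all are interchanged.

Below, $u_i,v_i$ keep their meaning from Proposition 8.

Realize one variant by the corollary in Section 5, with sizes of small sum, in particular less than $\min_{\mathcal T}f^0$. The functions and Hamiltonians converge in $C^1$ to limits $f$ and $H$. The limit $H$ is globally curved, and $H(x,-\nabla f)=-\rho f$. By Proposition 3, both $f$ and the function $f_k$ obtained after round $k$ are value functions. In particular, they are convex and their gradients are homeomorphisms of $R^n$.

For each node $s$ in the sum $\mathcal M_k$, take an open set $A_s'\subset A_s$ of measure $\frac12\Pr(s)|Q|$. Using the map $\Phi$ obtained after round $k$, put
$$\Omega_k=\bigcup_s\Phi(\operatorname{int}J_s\times A'_s)\subset\mathcal T.$$

In variant I, (5.5) gives $|\det X|\asymp u_1v_2\cdots v_{\bar d}$ and $\Delta f_k\ge c\,v_1/u_1$, where $\Delta$ now denotes the Laplacian. Hence

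$$\int_{\Omega_k}\Delta f_k\,dx\ge c\mathcal M_k,\qquad|\Omega_k|\le C\mathcal M_k/R_k.\tag{6.3}$$

Test $\Delta f_k$ against a cutoff supported in $\Omega_k$. If all later modifications are small enough, the measure $\Delta f$ also gives $\Omega_k$ mass at least $\frac12c\mathcal M_k$. We impose this restriction after every round.

Suppose $n\le3$, $q>1$, and $\Delta f\in L^q(\mathcal T)$. Hölder's inequality gives
$$\int_{\mathcal T}(\Delta f)^q\,dx\ge c\,\mathcal M_kR_k^{q-1}=\exp\big(\tfrac15(2q+\bar d-4)k^5+O(k^4)\big).$$
This is impossible if $\bar d=1$ and $q>3/2$, or if $\bar d=2$. If $n\ge4$, then $|\Omega_k|\to0$ while $\mathcal M_k\asymp1$. So $\Delta f$ is not absolutely continuous on $\mathcal T$.

Let $n\ge4$, and consider the other two variants. By (5.5),
$$|\Omega_k|\le CR_k^{-3},\qquad|\nabla f_k(\Omega_k)|\ge c\qquad\text{in variant II},$$
$$|\Omega_k|\ge c,\qquad|\nabla f_k(\Omega_k)|\le CR_k^{-3}\qquad\text{in variant III}.$$
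Choose a compact set $Z_k\subset\Omega_k$ such that $Z_k$ and $\nabla f_k(Z_k)$ have at least half the measure of $\Omega_k$ and $\nabla f_k(\Omega_k)$, respectively. Make the later modifications so small that $\sup|\nabla f-\nabla f_k|$ is less than the distance from $\nabla f_k(Z_k)$ to the complement of $\nabla f_k(\Omega_k)$. Since both gradients are bijections,
$$\nabla f_k(Z_k)\subset\nabla f(\Omega_k),\qquad\nabla f(Z_k)\subset\nabla f_k(\Omega_k).$$
In variant II, the finite Borel measure $E\mapsto|\nabla f(E)|$ on $\mathcal T$ is therefore not absolutely continuous with respect to Lebesgue measure. In variant III, Lebesgue measure on $\mathcal T$ is not absolutely continuous with respect to it.

It remains to place these phenomena in every neighborhood of $0$. The number $\mu$ does not depend on the sphere used to define $\mathcal T$. Take spheres of radii $e^{-2\mu l}$, $l=1,2,\dots$, so that the sets $\mathcal T_l$ lie in disjoint closed shells shrinking to $0$. Carry out the three variants in rotation, with total size at most $2^{-l}$ in $\mathcal T_l$. Calling the results $f^{(l)},H^{(l)}$, set
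$$f=f^0+\sum_l(f^{(l)}-f^0),\qquad H=H^0+\sum_l(H^{(l)}-H^0).$$
The series converge in $C^1$. Each partial sum for $H$ agrees locally with $H^0$ or with one $H^{(l)}$, so $H$ is globally curved. The difference $H-H^0$ has compact support, and its gradient has modulus of continuity $\omega$. Proposition 3 gives $f=f_+$. Since $f=f^{(l)}$ near $\mathcal T_l$, assertions (a), (b) and (c) follow. ∎

## 7. Some Complementary Results

We record a short proof, in the present setting, that (1.5) cannot be dropped. Results of this kind are known; compare [6, 13].

PROPOSITION 9. *If the curvature assumption holds and $\nabla H$ is Lipschitz near the origin, then $\nabla f_+$ is bi-Lipschitz near $0$, in every dimension.*

*Proof.* Two small solutions tending to $0$ satisfy $|z(t)-z'(t)|\ge e^{-Ct}|z(0)-z'(0)|$. Integrating (2.1) over $[0,\infty)$ gives, at $t=0$,
$$|x-x'|\,|y-y'|\ge\frac{\sigma}{2C}\big(|x-x'|^2+|y-y'|^2\big).\qquad∎$$

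By contrast, Theorem 2 allows $\omega(r)=r\log(1/r)$ for small $r$. With this choice, $\nabla H$ is locally Hölder continuous of every order below one, and Osgood's criterion gives a unique solution of (1.4) through every point. The singularities therefore do not come from branching or merging of trajectories. Nor do they come from heavy discounting, since $\rho^2/4\alpha\beta$ may be arbitrarily small.

The exponent $3/2$ in Theorem 1 is asserted only away from the stationary point, because the estimate (3.4) uses a lower bound on the speed. Whether it remains valid across the stationary point when $n=2$ is not decided here.

## References

1. L. M. Benveniste and J. A. Scheinkman, On the differentiability of the value function in dynamic models of economics, *Econometrica* **47** (1979), 727–732.
2. N. Boros, L. Székelyhidi, Jr., and A. Volberg, Laminates meet Burkholder functions, arXiv:1109.4865.
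3. D. Cass and K. Shell, The structure and stability of competitive dynamical systems, *J. Econ. Theory* **12** (1976), 31–70.
4. G. De Philippis and R. Tione, On singular strictly convex solutions to the Monge–Ampère equation, arXiv:2311.08848.
5. D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **20** (2003), 889–909.
6. R. Goebel, Convex optimal control problems with smooth Hamiltonians, *SIAM J. Control Optim.* **43** (2005), 1787–1811.
7. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
8. S. Müller, Higher integrability of determinants and weak convergence in $L^1$, *J. Reine Angew. Math.* **412** (1990), 20–34.
9. J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* **60** (1954), 383–396.
10. J. P. Rincón-Zapatero and M. S. Santos, Differentiability of the value function in continuous-time economic models, *J. Math. Anal. Appl.* **394** (2012), 305–323.
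11. R. T. Rockafellar, "Convex Analysis," Princeton University Press, Princeton, N.J., 1970.
12. R. T. Rockafellar, Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate, *J. Econ. Theory* **12** (1976), 71–113.
13. M. S. Santos, On the policy function in continuous time economic models, Working Paper 91-04, Universidad Carlos III de Madrid, 1991.
14. D. M. Stolyarov and P. B. Zatitskiy, Theory of locally concave functions and its applications to sharp estimates of integral functionals, arXiv:1412.5350.
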